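# Feasibility of Hierarchical Clustering Under Constraints: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraints let a user tell a clustering algorithm which partitions of the data are acceptable. The main theorem of Davidson and Ravi on constrained hierarchical clustering states that, under must-link, cannot-link and ε-constraints, it is NP-complete to decide whether any acceptable partition exists. We prove this theorem by a reduction from satisfiability that uses one point per literal, one point per clause and no gadgets. The same argument gives hardness for points on a line. We also point out a gap in the earlier reduction, which the new proof repairs.

## 1 Introduction and motivation

Someone who clusters a data set often knows part of the answer in advance. A few labeled examples may show that two points belong together, or that they belong apart. These facts are expressed by the **must-link** (ML) and **cannot-link** (CL) constraints of Wagstaff and Cardie [10]. The user may also wish to prevent a point from being far from all the other members of its cluster. This is the purpose of the **ε-constraint** of Davidson and Ravi [3].

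An agglomerative algorithm that respects such constraints needs a feasible partition from which to start merging, and this partition may have any number of clusters. Theorem 3.1 of [6] states that deciding whether one exists is NP-complete. We show that the three constraint types express Boolean satisfiability directly. The ML-constraints gather the clauses into one cluster, the ε-constraint makes each clause bring along one of its literals, and the CL-constraints keep those literals consistent.

Section 2 reviews earlier work. Section 3 defines the problem and proves the theorem, and Section 4 concludes. Appendix A examines the reduction of [6].

## 2 Previous work and contributions of this paper

Davidson and Ravi studied feasibility with bounds on the number of clusters in [3, 5]. They announced the theorem for an unrestricted number of clusters in [4] and presented their argument in [6]. The survey [8] summarizes the complexity results in both settings. We know of no argument for the theorem other than theirs. It starts from One-in-Three 3SAT with positive literals and represents each clause by a nine-point gadget.

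Our proof rests on two known ideas. The first, noted by Davidson and Ravi [3, 6], is that an ε-constraint acts as a disjunction of ML-constraints. The second is that satisfying a formula amounts to choosing one literal per clause without choosing a complementary pair. This idea underlies Karp's reduction to Clique [9] and the hardness proof for paths with forbidden pairs by Gabow, Maheshwari and Osterweil [7]. Cornet and Laforest [2] prove hardness for the related problem of total domination with forbidden pairs. The only outside result used in our proofs is the NP-completeness of satisfiability.

Our contribution is the direct reduction of Section 3.2, which Table 1 compares with the earlier one. It uses the same distances, 1 and 2, and the same value ε = 1, so it also establishes the theorem for metric inputs.

| | Reduction in [6] | This paper |
|---|---|---|
| Source problem | Positive One-in-Three 3SAT | SAT |
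| Points | $n+9m$ | $2n+m$ |
| ML-constraints | $6m$ | $m-1$ |
| CL-constraints | $\binom n2+3m$ | $n$ |
| Auxiliary propositions | two | none |

Table 1: The two reductions, each applied to a formula with $n$ variables and $m$ clauses.

A new proof is also needed for correctness. As written, the construction in [6] produces a feasible clustering instance from every formula (see Appendix A). The theorem itself is true as stated.

## 3 Feasibility of hierarchical clustering with constraints

### 3.1 Definitions and terminology

Let $S$ be a finite set of points with a distance function $d$. A **clustering** is a partition of $S$ into nonempty sets, called clusters. An **ε-neighbor** of a point $p$ is a point $q\ne p$ with $d(p,q)\le\epsilon$. The constraints have the following meanings.

- $\mathrm{ML}(p,q)$: the points $p$ and $q$ lie in the same cluster.
- $\mathrm{CL}(p,q)$: the points $p$ and $q$ lie in different clusters.
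- The ε-constraint: every point in a cluster of size at least two has an ε-neighbor in that cluster. Singleton clusters are exempt.

**Definition 3.1** *Feasibility problem for Hierarchical Clustering (FHC)* [6]

*Instance:* A finite set $S$, nonnegative rational distances between its points, and a collection $\Psi$ of constraints.

*Question:* Does some clustering of $S$, with any number of clusters, satisfy every constraint in $\Psi$?

Such a clustering is called **feasible**. We reduce from the following problem, which is NP-complete even when each clause has at most three literals [1, 9].

**Satisfiability (SAT)**

*Instance:* Boolean variables $x_1,\dots,x_n$ and clauses $Y_1,\dots,Y_m$, each a set of literals from $\{x_1,\bar x_1,\dots,x_n,\bar x_n\}$.

*Question:* Does some truth assignment make at least one literal of every clause true?

We assume $m\ge2$. This can be arranged by appending one-literal clauses on new variables.

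### 3.2 Complexity under ML-, CL- and ε-constraints

**Theorem 3.1** *With ML-, CL- and ε-constraints, FHC is NP-complete.*

**Proof:** A proposed clustering can be checked against all the constraints in polynomial time, so FHC is in NP.

Given a SAT instance, let $S$ consist of the $2n$ literals and one **clause point** $y_j$ for each clause $Y_j$. The distance between $y_j$ and each literal of $Y_j$ is 1. All other distances between distinct points are 2. The constraints are

$$\mathrm{ML}(y_j,y_{j+1})\quad(1\le j<m),\qquad \mathrm{CL}(x_i,\bar x_i)\quad(1\le i\le n),\qquad \epsilon=1.$$

This construction takes polynomial time. We show that a feasible clustering exists if and only if the formula is satisfiable.

**If part:** Fix a satisfying assignment and choose one true literal from each clause. Put all the clause points and all the chosen literals into one cluster, and leave every other literal as a singleton. The ML-constraints hold because the clause points are together. The CL-constraints hold because complementary literals cannot both be true. The ε-constraint holds because each clause point and the literal chosen for it are ε-neighbors of each other.

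**Only if part:** In a feasible clustering, the ML-constraints place all the clause points in one cluster $K$. Since $|K|\ge m\ge2$, each $y_j$ has an ε-neighbor in $K$, and this neighbor must be a literal of $Y_j$. By the CL-constraints, $K$ contains no complementary pair, so some assignment makes every literal in $K$ true. That assignment satisfies every clause. ■

The distances in this proof form a metric, since every nonzero distance is 1 or 2.

Davidson and Ravi also state their result with a fourth type, the **δ-constraint**, under which points in different clusters must be at least δ apart. This constraint can be checked in polynomial time, and for δ = 1 it holds in every clustering of our instance. Hence the version with all four types is NP-complete as well.

### 3.3 Complexity for points on a line

Giving each occurrence of a literal its own point yields the same result for one-dimensional data.

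**Theorem 3.2** *With ML-, CL- and ε-constraints, FHC remains NP-complete when $S$ is a set of integers, $d(p,q)=|p-q|$ and $\epsilon=3$.*

**Proof:** Membership in NP is as before. Take a SAT instance with at most three literals per clause. Place $y_j$ at $7j$, and place a point labeled with the $t$-th literal of $Y_j$ at $7j+t$. Points arising from different clauses are at least 4 apart, so the ε-neighbors of $y_j$ are exactly the labeled points of its own clause. Must-link consecutive clause points, and cannot-link every two points with complementary labels. This takes polynomial time.

Given a satisfying assignment, choose from each clause one point with a true label. Form one cluster from the chosen points and the clause points, and leave the rest as singletons. This cluster contains all must-linked points and no complementary labels. Each of its points has an ε-neighbor in it from the same clause. The clustering is therefore feasible.

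Conversely, a feasible clustering has a cluster containing all $m\ge2$ clause points. This cluster contains a labeled point from every clause and no two complementary labels. Making all its labels true satisfies the formula. ■

## 4 Conclusions

Feasibility under ML-, CL- and ε-constraints is hard because these constraints can express the three parts of a satisfiability problem: the conjunction of the clauses, the consistency of the literals, and the disjunction within each clause. The difficulty is already present in choosing the members of a single cluster, and it persists when the data have only one attribute.

## Appendix A: The earlier reduction

Nothing above depends on this appendix. We refer to Appendix A of the authors' manuscript of [6] and use its notation.

That construction has a point $v_i$ for each variable. For clause $j$, with variables $x_p,x_q,x_r$, it has three must-linked points $w_{j_1},w_{j_2},w_{j_3}$, at distance 1 from $v_p,v_q,v_r$ respectively. It also has three must-linked pairs $\{a_j^1,a_j^2\}$, $\{b_j^1,b_j^2\}$ and $\{c_j^1,c_j^2\}$, with distance 1 inside each pair. Each of $a_j^1,b_j^1,c_j^1$ is at distance 1 from two of the $w$-points; for $b_j^1$ these are $w_{j_2}$ and $w_{j_3}$. The CL-constraints separate the $v_i$ from one another and, for each $j$, separate $a_j^1,b_j^1,c_j^1$ from one another. The only remaining constraint is ε = 1.

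**Observation A.1** *This instance has a feasible clustering for every input formula.*

**Proof:** Start with a separate cluster for each $v_i$. For each clause $j$, with first variable $x_p$, add $w_{j_1},w_{j_2},w_{j_3},b_j^1,b_j^2$ to the cluster of $v_p$. Let $\{a_j^1,a_j^2\}$ and $\{c_j^1,c_j^2\}$ be two further clusters.

Every must-linked group stays together. No cluster contains two of the $v_i$, or two of $a_j^1,b_j^1,c_j^1$ for the same $j$. The points $v_p$ and $w_{j_1}$ are ε-neighbors, $b_j^1$ is an ε-neighbor of $w_{j_2}$ and $w_{j_3}$, and the members of each of the three pairs are ε-neighbors. Any $v_i$ that receives no clause remains a singleton. Thus all the constraints hold. ■

Now take the formula whose clauses are the four triples from a set of four variables. Each variable occurs three times, so a one-in-three assignment with $t$ true variables would require $3t=4$. This is a negative instance that the construction maps to a positive one.

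The step that fails is Proposition 8.2 of [6], which sets $x_i$ to true when $v_i$ is not a singleton. The cluster of a clause does contain exactly one variable point. However, another variable of that clause can become true through a different clause.
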